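# An optimal fixed enlargement for empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn a nonconvex class $F$ at a fast rate one has to select functions outside $F$. We ask what can be achieved when the larger class is chosen *before* seeing the data, and the learner simply minimizes the empirical risk in it. For a dictionary of $M$ functions the two classical choices, $F$ and its convex hull, may both require $1/\varepsilon^2$ sample points. We show that the Sierpiński gasket spanned by $F$ requires only $O(\varepsilon^{-1}(\log M\log(1/\varepsilon)+\log(1/\delta)))$. We then determine, up to absolute constants, the sample complexity of the best fixed enlargement in the linear span of $F$. For $M\ge{\rm polylog}(1/\varepsilon)$ and confidence $1-1/M$, it exceeds that of an optimal procedure by a factor of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Unlabelled data suffice to remove this factor.

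## 1 Enlarging a class before seeing the data

A learning problem is a triplet $(F,X,Y)$, consisting of a known class of functions and a random pair whose distribution is unknown. The learner observes independent copies $(X_i,Y_i)_{i=1}^N$ of that pair. The risk and the empirical risk of a function $g$ are
$$R(g)=\mathbb E(g(X)-Y)^2,\qquad R_N(g)=\frac1N\sum_{i=1}^N(g(X_i)-Y_i)^2 .$$
Let $f^*$ minimize $R$ in $F$, and set $\mathcal E(g)=R(g)-R(f^*)$. A procedure performs with accuracy $\varepsilon$ and confidence $1-\delta$ if, with probability at least $1-\delta$, its output satisfies $\mathcal E(g)\le\varepsilon$. The output need not belong to $F$, but the benchmark is always $f^*$.

Mendelson's unrestricted procedure [16] works in two rounds. A first tournament selects a subset of $F$, the midpoints of that subset are added, and a second tournament is held in the resulting class. The enlarged class is therefore random. We study whether it has to be. Could one add the right functions to $F$ once and for all, and then run a proper procedure just once? Our main concern is the simplest such procedure, *empirical risk minimization* (ERM).

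We use the following notation. Absolute constants are denoted by $c,C,c_1,\dots$. We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. The $L_2$ norm with respect to the law of $X$ is $\|\cdot\|$, the empirical mean is $P_N$, and $\mathcal E_N(g)=R_N(g)-R_N(f^*)$. A triplet is *bounded* if $Y$ and all the functions in $F$ take values in $[-1,1]$. Throughout,
$$\ell=\log(1/\varepsilon),\qquad L=\log(1/\delta).$$
For infinite classes we make the customary assumptions on measurability and on the existence of minimizers.

### 1.1 Two obstructions

For bounded problems with $|F|=M$, the optimal sample complexity is of order $\varepsilon^{-1}\log(M/\delta)$ [1, 19]. A fixed class $G\supset F$ can miss this benchmark for two reasons.

*The class may be too thin.* If two distant points of $G$ are almost equally close to the target and nothing in $G$ is closer, ERM cannot tell which one is better [13]. For $G=F$ this forces $N\gtrsim1/\varepsilon^2$.

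*The class may be too rich.* The convex hull has no such gaps, and ERM in ${\rm conv}(F)$ was once conjectured to be optimal. Lecué and Mendelson [11] disproved the conjecture: for $M\sim\sqrt N$, the excess risk can again be of order $1/\sqrt N$.

> The best compromise between the two obstructions is a fractal. A Sierpiński gasket with vertices in $F$ brings ERM within a logarithm of the optimal sample complexity. Conversely, a subset of ${\rm span}(F)$ that overcomes the first obstruction must contain a distorted gasket, and that gasket is rich enough to prevent optimality.

## 2 The main results in detail

**Definition 2.1.** A *fixed enlargement* is a compact set $\Lambda\subset\mathbb R^M$ that contains the standard basis $e_1,\dots,e_M$. For a dictionary $F=(f_1,\dots,f_M)$, with repetitions allowed, put $f_\lambda=\sum_m\lambda_mf_m$ and $F_\Lambda=\{f_\lambda:\lambda\in\Lambda\}$.

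We call $\Lambda$ *$(\varepsilon,\delta,N)$-successful* if, for every bounded triplet with a dictionary of size $M$, ERM in $F_\Lambda$ performs with accuracy $\varepsilon$ and confidence $1-\delta$ on samples of size $N$. Let $N^*(M,\varepsilon,\delta)$ be the least $N$ for which a successful $\Lambda$ exists.

The set $\Lambda$ may depend on $M,N,\varepsilon$ and $\delta$. It need not be symmetric, and the weights may be negative. Equivalently, $F$ consists of the coordinate functions on $[-1,1]^M$, and one may use any compact $G$ with $F\subset G\subset{\rm span}(F)$. Our upper bounds hold for all empirical minimizers, and the lower bound holds for every rule for breaking ties.

> **Theorem 2.2.** There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $M\ge\log^{50}(1/\varepsilon)$ and $\delta\le1/M$,
> $$N^*(M,\varepsilon,\delta)\sim\frac1\varepsilon\left(L+\frac{\ell\log M}{\log\left(2+\ell\log M/L\right)}\right).$$
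> In particular,
> $$N^*(M,\varepsilon,1/M)\sim\frac{\log M}{\varepsilon}\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

Some lower bound on $M$ is needed, because ERM in the convex hull succeeds once $N\gtrsim(M+L)/\varepsilon$ [10]. We have not optimized the exponent $50$. If $\log M$ is at most a fixed power of $\ell$, the theorem also holds at constant confidence (Remark 5.5).

The enlargement behind Theorem 2.2 is a pruned version of a simpler object, which has no tuning parameters.

**Definition 2.3.** The *Sierpiński hull* of a class $F$ that is bounded in $L_2$ is
$$\mathcal S(F)=\Big\{\sum_{k\ge1}2^{-k}g_k:\ g_1,g_2,\ldots\in F\Big\}.$$

For three points in the plane this is the usual gasket [8]. Following [16], a subset $H'$ of a class $H$ is *$(\rho,r)$-essential* if it contains the risk minimizer $h^*$ of $H$, and every $h\in H'$ satisfies $R(h)\le R(h^*)+\rho\|h-h^*\|^2+r^2$.

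**Theorem 2.4.** Let $0<\varepsilon,\delta\le1/2$.

1. If the triplet is bounded and $|F|=M$, then ERM in $\mathcal S(F)$ performs with accuracy $\varepsilon$ and confidence $1-\delta$ whenever $N\ge C(\ell\log M+L)/\varepsilon$.
2. Let the triplet be bounded and let $0<p<2$. Assume that the covering numbers of $F$ satisfy $\log\mathcal N(F,L_2(Q),t)\le\alpha t^{-p}$ for all $t>0$ and all probability measures $Q$. Then the same conclusion holds whenever $N\ge C(\alpha,p)\varepsilon^{-1-p/2}+CL/\varepsilon$.
3. Let $F$ be bounded in $L_2$ and let $Y\in L_2$. If $\rho\le1/12$, then every member $h$ of a $(\rho,r)$-essential subset of $\mathcal S(F)$ satisfies $\mathcal E(h)\le3r^2/2$.

The power of $\varepsilon$ in (2) is minimax optimal under that entropy condition [18], so for such classes fixing the enlargement costs nothing.

Part (3) is meant for heavy-tailed problems. One round of Mendelson's tournament produces a $(1/20,r)$-essential subset of the class it is given [16, Section 4]. Hence a single round held in $\mathcal S(F)$ suffices, provided that the assumptions and the sample size of [16] are taken for $\mathcal S(F)$.

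Sample complexity estimates, including those of [16], are usually written as a complexity term plus a multiple of $L/\varepsilon$. Among estimates of that form, the one for the Sierpiński hull cannot be improved by any fixed enlargement.

**Corollary 2.5.** For every $B\ge1$ there are $c(B),\varepsilon(B)>0$ for which the following holds. Let $\varepsilon\le\varepsilon(B)$ and $M\ge\ell^{50}$. If $N^*(M,\varepsilon,\delta)\le N_0+BL/\varepsilon$ for all $\delta$, then $N_0\ge c(B)\,\ell\log M/\varepsilon$.

What a fixed enlargement lacks is a rough knowledge of the distances in $F$, and these can be estimated without labels.

**Theorem 2.6.** Consider a bounded triplet with $|F|=M\ge2$, and let $N\ge C\varepsilon^{-1}\log(M/\delta)$. From $N$ unlabelled points one can construct a set $G\subset{\rm conv}(F)$ with $|G|\le M^2$, such that with probability at least $1-\delta$:

- ERM in $G$, run on an independent sample of size $N$, has excess risk at most $\varepsilon$;
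- every function in $G$ is within $L_2$ distance $\sqrt\varepsilon$ of $F$.

Thus an optimal unrestricted procedure needs to leave $F$ only by $\sqrt\varepsilon$. We show in Appendix B that this distance cannot be reduced.

**Remark 2.7.** The lower bound in Theorem 2.2 concerns enlargements inside ${\rm span}(F)$. We do not know whether a fixed class of *nonlinear* functions of $(f_1,\dots,f_M)$ can do better.

### 2.1 Example – dictionaries of polynomial size

For $M=1/\delta=\lceil1/\varepsilon\rceil$, the sample complexities are as follows.

| Class in which ERM is run | Sample complexity |
|---|---|
| $F$ or ${\rm conv}(F)$ [11, 13] | $\gtrsim\varepsilon^{-2}$ |
| the Sierpiński hull | $\lesssim\varepsilon^{-1}\ell^2$ |
| the best fixed enlargement | $\sim\varepsilon^{-1}\ell^2/\log\ell$ |
| the set $G$ of Theorem 2.6 | $\sim\varepsilon^{-1}\ell$ |

To our knowledge, no fixed enlargement was previously known to improve on the first line. The earlier ERM-based procedures with fast rates use the labels to choose the class in which the last minimization takes place. This is the case for Audibert's star estimator [1], the preselection methods of [5, 11, 15], and the three-stage procedure of [18]. The $Q$-aggregation procedure [3, 12] works in a fixed simplex, but it modifies the empirical risk. A recent comparison of aggregation procedures can be found in [7].

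## 3 The enlargements in detail

All the upper bounds exploit the identity
$$\mathcal E\big(tg+(1-t)f^*\big)=t\,\mathcal E(g)-t(1-t)\|g-f^*\|^2. \tag{3.1}$$
This use of curvature goes back to [1, 11], and is the basis of the offset method [9, 14]. The use of midpoints comes from [15, 16]. Our task is to make the left-hand side of (3.1) available inside a small class without knowing $f^*$.

### The Sierpiński hull

Shifting the series in Definition 2.3 gives
$$F\subset\mathcal S(F),\qquad \tfrac12\big(\mathcal S(F)+F\big)=\mathcal S(F). \tag{3.2}$$
So the hull is closed under taking midpoints *with members of $F$*. Closing it under all midpoints would lead back to the convex hull.

### The pruned hull

A *$t$-step* is a map $\lambda\mapsto t\lambda+(1-t)e_m$. For $A\subset\mathbb R^M$, let $T_t(A)$ consist of all the points obtained from $A$ by one $t$-step. Steps with a small $t$ forget their starting point quickly, and so generate few distinguishable functions. However, they gain little in (3.1). We shall allow such steps everywhere, and allow $\frac12$-steps mainly from a sparse set of marked points.

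A *quadratic set* is an intersection of three sets of the form $\{Q>0\}$ or $\{Q\ge0\}$, where each $Q$ is a polynomial of degree at most two on $\mathbb R^M$. The marked points form a net for these sets in the sense of Haussler and Welzl [6].

**Lemma 3.1.** Let $M\ge2$ and $0<\pi<1$. Every set $A\subset\mathbb R^M$ of $n\ge1$ points has a subset $A^\circ$, with $|A^\circ|\le\pi n$, that meets every quadratic set containing at least $20M^2\log(n+1)/\pi$ points of $A$.

**Proof.** The polynomials in question form a linear space of dimension at most $3M^2$. Their positivity sets therefore have VC dimension at most $3M^2$. By the Sauer–Shelah lemma, quadratic sets have at most $(n+1)^{9M^2}$ traces on $A$ (see [4] for both facts).

Keep each point independently with probability $\pi/2$. More than $\pi n$ points are kept with probability at most $1/2$. A trace of the stated size is missed with probability at most $(n+1)^{-10M^2}$. The union bound completes the proof. ∎

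> Fix $0<q\le1/2$. Let $a=\lceil\log(32/\varepsilon)/\log(1/q)\rceil$ and $\pi=(2M)^{-4}$.
>
> 1. Let $\Lambda_{0,0}$ consist of the points obtained from some $e_m$ by at most $2a$ steps, each a $q$-step or a $\frac12$-step.
> 2. For $0\le i<a$, $j\ge0$ and $(i,j)\ne(0,0)$, put
> $$\Lambda_{i,j}=T_q(\Lambda_{i-1,j})\cup T_{1/2}(\Lambda_{i,j-1}^\circ).$$
> Here a set with a negative index is empty, and $\emptyset^\circ=\emptyset$.
> 3. The *pruned hull* is $\Lambda=\bigcup_{i,j}\Lambda_{i,j}$. A point is *marked* if it lies in some $\Lambda_{i,j}^\circ$.

### An enlargement that knows the distances

Let $\eta=\sqrt\varepsilon/2$. Let $\hat d(f,h)$ be the larger of $\eta$ and the empirical $L_2$ distance between $f$ and $h$ on the unlabelled sample. The set used in Theorem 2.6 is
$$G=\Big\{f+\frac{\eta}{\hat d(f,h)}(h-f):\ f,h\in F\Big\}. \tag{3.3}$$

## 4 Proof of the upper bounds

We first record the properties of the pruned hull. Next we show that a function which is empirically almost as good as one of its steps towards $f^*$ has a small excess risk. This settles the case of the Sierpiński hull. For the pruned hull, the $\frac12$-steps reduce the possible bad outputs to a short deterministic list, and the $q$-steps rule out that list.

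### 4.1 The deterministic part

**Lemma 4.1.** The pruned hull lies in the simplex, contains $e_1,\dots,e_M$, and has the following properties.

1. $|\Lambda|\le2a^2(2M)^{3a}$.
2. Every point of $T_q(\Lambda)$ is within $\ell_1$ distance $2q^a$ of $\Lambda$.
3. Every $\frac12$-step from a marked point ends in $\Lambda$.
4. A quadratic set with no marked points contains at most $40a^3(2M)^7$ points of $\Lambda$.

**Proof.** We have $|\Lambda_{0,0}|\le(2M)^{2a+1}$ and $|\Lambda_{i,j}|\le M|\Lambda_{i-1,j}|+M\pi|\Lambda_{i,j-1}|$. By induction,
$$|\Lambda_{i,j}|\le(2M)^{2a+1+i-3j}\le(2M)^{3(a-j)}.$$
In particular, $\Lambda_{i,j}$ is empty for $j>a$, so there are at most $2a^2$ nonempty layers. This proves (1).

By Lemma 3.1, a quadratic set with no marked points contains at most
$$20M^2(2M)^4\log\big((2M)^{3a}+1\big)\le20a(2M)^7$$
points of each layer, which gives (4). Property (3) holds by construction, and so does (2) for layers with $i<a-1$.

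Finally, a point of $T_q(\Lambda_{a-1,j})$ is obtained from a point of the simplex by $a$ steps with parameter $q$ and $j\le a$ steps with parameter $\frac12$. Applying the same steps to $e_1$ produces a point of $\Lambda_{0,0}$ at $\ell_1$ distance at most $2q^a$. ∎

### 4.2 The random part

Call $g$ *$s$-regular* if
$$|\mathcal E_N(g)-\mathcal E(g)|\le s\|g-f^*\|+s^2 .$$
In a bounded problem, if $|g|\le1$ then the variable $(g-Y)^2-(f^*-Y)^2$ is bounded in absolute value by $4$ and by $4|g-f^*|$. Bernstein's inequality and the union bound give the following.

**Lemma 4.2.** Let $H$ be a deterministic finite set of functions bounded by $1$. If $N\ge32s^{-2}\log(2|H|/\delta)$, then with probability at least $1-\delta$ all the members of $H$ are $s$-regular.

**Lemma 4.3.** Let $0<q\le1/2$, $\zeta\ge0$ and $h=qg+(1-q)f^*$. If $g$ and $h$ are $s$-regular and $R_N(g)\le R_N(h)+\zeta$, then $\mathcal E(g)\le6s^2/q+2\zeta$.

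**Proof.** Put $\Delta=\|g-f^*\|$. By (3.1),
$$(1-q)\big(\mathcal E(g)+q\Delta^2\big)=\mathcal E(g)-\mathcal E(h)\le2s\Delta+2s^2+\zeta .$$
Hence $\mathcal E(g)\le4s\Delta-q\Delta^2+4s^2+2\zeta\le4s^2/q+4s^2+2\zeta$. ∎

We also use the fact that, on functions bounded by $1$, both $R$ and $R_N$ are $4$-Lipschitz in the supremum norm.

**Proof of Theorem 2.4(1).** Let $k=\lceil\log_2(48/\varepsilon)\rceil$. Let $H$ consist of the functions $\sum_{i\le k}2^{-i}g_i+2^{-k}f^*$, where $g_i\in F$, together with their midpoints with $f^*$. Since $|H|\le2M^k$, with probability at least $1-\delta$ all these functions are $s$-regular for $s^2=\varepsilon/48$.

Let $g$ be an empirical minimizer in $\mathcal S(F)$, and let $g'\in H$ be its truncation, so that $\|g-g'\|_\infty\le2^{1-k}$. By (3.2), $R_N(g)\le R_N((g+f^*)/2)$. Therefore
$$R_N(g')\le R_N\big((g'+f^*)/2\big)+12\cdot2^{-k}.$$
Lemma 4.3 with $q=1/2$ and $\zeta=\varepsilon/4$ gives $\mathcal E(g')\le3\varepsilon/4$. Thus $\mathcal E(g)\le3\varepsilon/4+8\cdot2^{-k}\le\varepsilon$. ∎

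**Proof of the upper bound in Theorem 2.2.** We show that the pruned hull is successful whenever
$$N\ge\frac C\varepsilon\Big(a\log M+\frac{\log(aM)+L}{q}\Big). \tag{4.1}$$
Fix a bounded triplet and let
$$U=\big\{\lambda\in\Lambda:\ \varepsilon<\mathcal E(f_\lambda)\le\tfrac18\|f_\lambda-f^*\|^2\big\}.$$
Let $\Delta_0$ be the largest value of $\|f_\lambda-f^*\|$ over the marked points of $U$, with $\Delta_0=0$ if there are none. Put
$$U'=\{\lambda\in U:\|f_\lambda-f^*\|>\Delta_0\}.$$
This deterministic set is the trace on $\Lambda$ of a quadratic set, and it has no marked points. Hence $|U'|\le40a^3(2M)^7$.

By Lemma 4.2 and (4.1), with probability at least $1-\delta$ both of the following hold:

- (a) every function in $F_\Lambda$ is $s$-regular, for $s=\sqrt\varepsilon/100$;
- (b) for every $\lambda\in U'$, both $f_\lambda$ and $qf_\lambda+(1-q)f^*$ are $s_0$-regular, for $s_0^2=q\varepsilon/12$.

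On that event, suppose that an empirical minimizer $g=f_\lambda$ has $\mathcal E(g)>\varepsilon$, and put $\Delta=\|g-f^*\|$. Since $\mathcal E_N(g)\le0$, (a) gives $\varepsilon<\mathcal E(g)\le s\Delta+s^2$. It follows that $\Delta\ge100s$ and that $\lambda\in U$.

Assume first that $\Delta\le\Delta_0$. Choose a marked $\lambda'\in U$ with $\|f_{\lambda'}-f^*\|=\Delta_0$, and let $h=(f_{\lambda'}+f^*)/2$. Then $h\in F_\Lambda$, and (3.1) gives $\mathcal E(h)\le-3\Delta_0^2/16$. By (a), and because $\Delta_0\ge100s$,
$$\mathcal E_N(h)\le-\tfrac3{16}\Delta_0^2+\tfrac12s\Delta_0+s^2<-s\Delta_0-s^2\le\mathcal E_N(g).$$
This contradicts the choice of $g$.

Therefore $\lambda\in U'$. By Lemma 4.1(2), $R_N(g)\le R_N(qg+(1-q)f^*)+8q^a$, and $8q^a\le\varepsilon/4$. Now (b) and Lemma 4.3 yield $\mathcal E(g)\le\varepsilon$, again a contradiction. So (4.1) suffices.

It remains to choose $q$. Let $x=\ell\log M/L$ and $q=(4+x)^{-1/2}$. Then $a\lesssim1+\ell/\log(2+x)$ and $\log(aM)\lesssim\log M\le L$. Since $\sqrt{4+x}\lesssim1+x/\log(2+x)$, the right-hand side of (4.1) is at most a constant multiple of
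$$\frac L\varepsilon\Big(1+\frac{x}{\log(2+x)}\Big),$$
which is the claimed bound. ∎

## 5 Proof of the lower bound

Fix an $(\varepsilon,\delta,N)$-successful $\Lambda$, where $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$ for sufficiently small absolute constants $\varepsilon_0,\delta_0$. The same $\Lambda$ has to serve every problem, and we use different problems for different purposes.

- In a problem that is noise-free except at one point, ERM can succeed only if the enlargement contains a point close to the interior of a prescribed segment.
- Repeating this argument produces the first $K$ generations of a distorted gasket.
- In a last problem the generations are rescaled to a common size. The gasket becomes a large subset of a cube, and ERM overfits pure noise.

We need two standard facts. The first is that there are absolute constants $c_1,C_1$ such that the mean $\bar\zeta$ of $n\ge1$ independent symmetric signs satisfies
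$$\Pr(\bar\zeta\le-t)\ge c_1\exp(-C_1nt^2),\qquad0<t\le1 \tag{5.1}$$
(see [17]). The second follows from the Bretagnolle–Huber inequality [20, Chapter 2].

**Lemma 5.1.** Let $Y\in\{-1,1\}$ have mean $m$ or $-m$, where $0<m\le1/2$. A test that finds the sign of the mean from $N$ observations, with error probability at most $\delta\le1/16$ in both cases, must have $N\ge L/(6m^2)$.

Take $m=2\sqrt\varepsilon$ and a dictionary made of the constants $\pm m$. An output with excess risk at most $\varepsilon$ has the correct sign, so
$$N\varepsilon\ge L/24. \tag{5.2}$$
Let $c_2=\min\{1/192,\,1/(144C_1)\}$, and in this section put
$$q=\frac{c_2L}{N\varepsilon}\le\frac18,\qquad\rho=\sqrt{8\varepsilon/q}.$$
Let $K,d\ge1$ be integers for which
$$K2^d<M,\qquad200K\rho\le q^K. \tag{5.3}$$

Set $D=Kd$. Give $\mathbb R^D$ the inner product $\langle v,z\rangle=D^{-1}\sum_iv(i)z(i)$, with norm $|\cdot|$, and split the coordinates into $K$ blocks of length $d$. For $\sigma\in\{-1,1\}^d$, let $t_{k,\sigma}$ equal $\sigma$ on block $k$ and vanish elsewhere. Thus $|t_{k,\sigma}|=K^{-1/2}$. List these vectors, followed by copies of $0$, as $t_1,\dots,t_M$, and let
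$$V=\Big\{\sum_m\lambda_mt_m:\lambda\in\Lambda\Big\}.$$
Note that $0\in V$. If a linear map $A$ sends each $t_m$ to a function bounded by $1$, then $(At_m)_{m\le M}$ is an admissible dictionary, and its enlargement is $AV$.

### 5.1 Segments cannot be empty

The next lemma is a quantitative relative of the argument with two nearest points in [13].

**Lemma 5.2.** Let $v\in V$ and $t\in\{t_1,\dots,t_M\}$ satisfy $|v|\le2K^{-1/2}$ and $|t-v|\ge\frac12K^{-1/2}$. Then there are $z\in V$ and $\tau\in[q,1-q]$ for which
$$|z-(1-\tau)v-\tau t|\le6\rho .$$

**Proof.** Put
$$\varphi(z)=\frac{\langle z,t-v\rangle}{|t-v|^2},\qquad\Pi z=z-\varphi(z)(t-v),\qquad\omega(i)=\max\{1,|v(i)|\}.$$
Then $|\varphi(t_m)|\le2$, $|\varphi(v)|\le4$ and $|\omega|^2\le5$. Also $|(\Pi t_m)(i)|\le5\omega(i)$ and $\Pi v=\Pi t$.

Let $X=0$ with probability $1/2$, and let $X=i$ with probability $\omega(i)^2/(2D|\omega|^2)$ for $1\le i\le D$. Define
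$$(Az)(0)=\rho\,\varphi(z),\qquad(Az)(i)=\frac{(\Pi z)(i)}{5\omega(i)}\quad(1\le i\le D).$$
With $\zeta$ an independent symmetric sign, let
$$Y=(Av)(X)+\mathbb 1_{\{X=0\}}\Big(\rho\big(\tfrac12+q\big)+\tfrac12\zeta\Big).$$
By (5.3), $\rho\le1/10$, so this triplet is bounded.

For $z\in V$ put $\tau=\varphi(z-v)$. Then $z-(1-\tau)v-\tau t=\Pi(z-v)$, and a direct computation gives
$$R(Az)-R(At)=\frac{\rho^2}2(1-\tau)(2q-\tau)+\frac{|\Pi(z-v)|^2}{50|\omega|^2}. \tag{5.4}$$

Consider the event that at least one sample point equals $0$, and that the signs attached to those points have mean at most $-3q\rho$. By (5.1), its probability is at least
$$\frac{c_1}2\exp(-9C_1Nq^2\rho^2)=\frac{c_1}2\exp(-72C_1c_2L)\ge\frac{c_1}2\sqrt\delta>\delta .$$
Hence the event contains a sample for which the output $Az$ of ERM has excess risk at most $\varepsilon$. Fix that sample and that $z$.

Let $y$ be the average of $Y_n-(Av)(0)$ over the indices $n$ with $X_n=0$. On our event $y\le\rho(1-q)/2$. The function $Av$ fits all the other sample points exactly, so $R_N(Az)\le R_N(Av)$ forces $(\rho\tau-y)^2\le y^2$. Thus $\rho\tau\le\max\{0,2y\}$, and $\tau\le1-q$.

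Since $At$ belongs to the dictionary, the expression in (5.4) is at most $\varepsilon$. If $\tau<q$, its first term alone would exceed $\rho^2q/4=2\varepsilon$. Therefore $\tau\ge q$.

Finally, $(1-\tau)(2q-\tau)\ge-1/4$ and $\varepsilon\le\rho^2/64$. So (5.4) gives $|\Pi(z-v)|^2\le250(\varepsilon+\rho^2/8)\le36\rho^2$. ∎

### 5.2 From segments to a gasket

Write $\sigma\in\{-1,1\}^D$ in blocks as $(\sigma_1,\dots,\sigma_K)$, and let $J=4\log_2(1/q)$.

**Lemma 5.3.** There are a set $\Sigma\subset\{-1,1\}^D$ with $|\Sigma|\ge J^{-K}2^D$, and numbers $1\le b_1,\dots,b_K\le q^{-K}$, with the following property. For every $\sigma\in\Sigma$ there are $v_\sigma\in V$ and weights $w_k=w_k(\sigma)$ such that
$$\Big|v_\sigma-\sum_{k=1}^Kw_kt_{k,\sigma_k}\Big|\le6K\rho,\qquad\frac12<b_kw_k\le1 .$$

**Proof.** Fix $\sigma$. Start from $0\in V$, and apply Lemma 5.2 successively with $t=t_{1,\sigma_1},\dots,t_{K,\sigma_K}$.

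After $k$ applications, the current point is within $6k\rho$ of a convex combination of $0,t_{1,\sigma_1},\dots,t_{k,\sigma_k}$. That combination has norm at most $K^{-1/2}$ and vanishes on block $k+1$. By (5.3), $6K\rho\le\frac12K^{-1/2}$, so the lemma can be applied again.

We end with a point $v_\sigma$ and weights $w_k=\tau_k\prod_{j>k}(1-\tau_j)$, where all $\tau_j\in[q,1-q]$. In particular,
$$q^K\le w_k\le1,\qquad w_K\ge q,\qquad q^2\le w_k/w_{k+1}\le1/q .$$
Put $n_k=\lfloor\log_2(1/w_k)\rfloor$. Each of the integers $n_K$ and $n_k-n_{k+1}$ takes at most $3\log_2(1/q)+3\le J$ values. Let $\Sigma$ be a largest set on which $(n_1,\dots,n_K)$ is constant, and set $b_k=2^{n_k}$. ∎

### 5.3 The gasket overfits

**Lemma 5.4.** No integers $K,d\ge1$ satisfy (5.3) together with
$$d\ge32\log J,\qquad2^{22}N\varepsilon\le Kd\le N .$$

**Proof.** Suppose that $K$ and $d$ do. Put $\gamma=32\sqrt\varepsilon$ and $\beta=\sqrt{D/N}$, so that $\beta\ge64\gamma$.

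Let $X$ be uniform on $\{1,\dots,D\}$, and let $Y$ be an independent symmetric sign. Set $(Az)(i)=\gamma b_kz(i)$ for $i$ in block $k$. The dictionary is bounded because $\gamma\le4\rho\le q^K$. Here $f^*=0$ and $\mathcal E(g)=|g|^2$.

By Lemma 5.3 and (5.3), for $\sigma\in\Sigma$ the function $g_\sigma=Av_\sigma$ can be written as $u_\sigma+z_\sigma$, where
$$\frac\gamma2<\sigma(i)u_\sigma(i)\le\gamma\ \text{ for all }i,\qquad|z_\sigma|\le\frac\gamma{32}.$$
In particular, $|g_\sigma|\le2\gamma$.

Define
$$S_i=\sum_{n:X_n=i}Y_n,\qquad Z(g)=\frac1N\sum_{i=1}^DS_ig(i),\qquad W=\frac{\sqrt D}N\Big(\sum_{i=1}^DS_i^2\Big)^{1/2}.$$
Then $-\mathcal E_N(g)=2Z(g)-P_Ng^2$, $|Z(g)|\le W|g|$ and $\mathbb EW^2=\beta^2$. Since $D\le N$, we have $\mathbb ES_i^2=N/D$ and $\mathbb ES_i^4\le4(N/D)^2$. Hölder's inequality then gives $\mathbb E|S_i|\ge\frac12\sqrt{N/D}$.

Let $\xi(i)$ be the sign of $S_i$, chosen by an independent fair coin when $S_i=0$. Flipping all the labels at one point $i$ does not change the law of the sample. Hence $\xi$ is uniform on the cube, and is independent of the pair $\big((X_n)_n,(|S_i|)_i\big)$.

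Let $\sigma=\sigma(\xi)$ be a point of $\Sigma$ nearest to $\xi$ in Hamming distance, and call that distance $H$. By the bounded differences inequality,
$$J^{-K}\le\Pr(H=0)\le\exp\big(-2(\mathbb EH)^2/D\big).$$
Therefore $\mathbb EH\le D\sqrt{\log J/(2d)}\le D/8$.

For every $i$,
$$S_iu_\sigma(i)\ge\gamma|S_i|\Big(\frac12-\frac32\mathbb 1_{\{\sigma(i)\ne\xi(i)\}}\Big).$$
Using independence, we obtain
$$\mathbb EZ(g_\sigma)\ge\frac{\gamma\beta}2\Big(\frac12-\frac3{16}\Big)-\frac{\gamma\beta}{32}=\frac{\gamma\beta}8,\qquad\mathbb EP_Ng_\sigma^2=\mathbb E|g_\sigma|^2\le4\gamma^2 .$$
Consequently, the variable $\Xi=-\mathcal E_N(g_\sigma)-2\sqrt\varepsilon\,W$ satisfies
$$\mathbb E\Xi\ge\frac{\gamma\beta}4-4\gamma^2-\frac{\gamma\beta}{16}\ge\frac{\gamma\beta}8,\qquad\Xi\le4\gamma W .$$
By the Cauchy–Schwarz inequality, $\Pr(\Xi>0)\ge2^{-10}$.

Every $g$ with $\mathcal E(g)\le\varepsilon$ satisfies $-\mathcal E_N(g)\le2\sqrt\varepsilon\,W$. Thus, when $\Xi>0$, the function $g_\sigma\in AV$ has a strictly smaller empirical risk than every such $g$. ERM therefore fails with probability at least $2^{-10}>\delta$, a contradiction. ∎

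### 5.4 Combining the estimates

**Proof of the lower bound in Theorem 2.2.** Since $\delta\le1/M\le\ell^{-50}$, we have $\delta\le\delta_0$ once $\varepsilon_0$ is small. Put
$$K_0=\Big\lfloor\frac{\ell}{20\log(1/q)}\Big\rfloor,\quad d_0=\lceil32\log J\rceil,\quad d_1=\big\lfloor\tfrac12\log_2M\big\rfloor,\quad D_0=2^{22}N\varepsilon .$$
We claim that
$$K_0d_1<D_0. \tag{5.5}$$

We may assume that $K_0\ge1$. For $1\le K\le K_0$ we then have $K\le\ell$, $q^K\ge\varepsilon^{1/20}$ and $\rho\le3\varepsilon^{19/40}$. So (5.3) holds for all $K\le K_0$ and $d\le d_1$.

Next, $J\le\ell$ and $M\ge\ell^{50}$ imply that $d_0\le d_1$. If $\delta_0$ is small then $c_2L\ge1$, and so $d_0\le32J\le128/q\le128N\varepsilon\le D_0$.

Suppose that (5.5) fails. Move from $(K,d)=(1,d_0)$ to $(K_0,d_1)$, raising one coordinate by $1$ at a time. Each move at most doubles $Kd$. Hence some pair along the way satisfies $D_0\le Kd\le2D_0\le N$. This contradicts Lemma 5.4, and proves (5.5).

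Now write $B=N\varepsilon/L=c_2/q$ and $x=\ell\log M/L$. By (5.2), $B\gtrsim1$.

If $K_0\ge1$, then (5.5) gives $B\log(B/c_2)\gtrsim x$, and therefore $B\gtrsim x/\log(2+x)$.

If $K_0=0$, then $B\ge c_2\varepsilon^{-1/20}\gtrsim\ell\ge x$, where the last inequality uses $L\ge\log M$.

In both cases $B\gtrsim1+x/\log(2+x)$, as required. ∎

**Remark 5.5.** Apart from ensuring that $\delta\le\delta_0$, the condition $\delta\le1/M$ was used in the lower bound only when $K_0=0$. If $\log M\le\ell^\kappa$, then $\varepsilon^{-1/20}\gtrsim_\kappa x$ in any case. Moreover, for $1/M\le\delta\le\delta_0$, the expression in Theorem 2.2 is then of the same order as it is at $\delta=1/M$. So for $\log M\le\ell^\kappa$ the theorem holds for all $\delta\le\delta_0$, with constants that depend on $\kappa$.

**Proof of Corollary 2.5.** Let $c$ be the constant in the lower bound of Theorem 2.2, and choose $x=x(B)$ with $cx/\log(2+x)\ge2B$. Take $L=\ell\log M/x$, which is at least $\log M$ for small $\varepsilon$. Then $N^*\ge2BL/\varepsilon$, and so $N_0\ge BL/\varepsilon=(B/x)\,\ell\log M/\varepsilon$. ∎

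## A The Sierpiński hull of a general class

**Proof of Theorem 2.4(2).** Fix $Q$ and $t>0$. Cover the $k$-th copy of $F$ in Definition 2.3 at scale $t_k=(t/3)(3/2)^k$. Since $\sum_k2^{-k}t_k=t$,
$$\log\mathcal N(\mathcal S(F),L_2(Q),t)\le\sum_{k\ge1}\alpha t_k^{-p}=C(p)\,\alpha t^{-p}.$$

For $g\in\mathcal S(F)$ with $\mathcal E(g)\ge0$, put
$$Z_g=2\Big[(g-Y)^2-\Big(\frac{g+f^*}2-Y\Big)^2\Big]=(g-Y)^2-(f^*-Y)^2+\frac12(g-f^*)^2 .$$
Pointwise, $|Z_g|\le5|g-f^*|\le10$ and $|Z_g-Z_h|\le6|g-h|$. Also $\mathbb EZ_g=\mathcal E(g)+\frac12\|g-f^*\|^2$, and so $\mathbb EZ_g^2\le50\,\mathbb EZ_g$.

We use the following consequence of [2, Theorem 3.3] and [21, Theorem 2.1]. Suppose that a class of functions $Z$ is bounded by $10$, has uniform entropy at most $\alpha't^{-p}$ with $0<p<2$, and satisfies $\mathbb EZ^2\le50\,\mathbb EZ$. Then, with probability at least $1-\delta$, all its members satisfy
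$$\mathbb EZ\le2P_NZ+C(\alpha',p)N^{-2/(2+p)}+CL/N .$$

Let $g$ be an empirical minimizer. If $\mathcal E(g)<0$ there is nothing to prove. Otherwise $P_NZ_g\le0$ by (3.2), and the claim follows because $\mathcal E(g)\le\mathbb EZ_g$. ∎

**Proof of Theorem 2.4(3).** Let $h^*$ minimize the risk in $\mathcal S(F)$. Put $u=\|h-f^*\|$ and $v=\|h^*-f^*\|$. By (3.2), we may compare $h^*$ with $(h^*+f^*)/2$ and with $(h+f^*)/2$. Identity (3.1) then gives
$$\mathcal E(h^*)\le-\frac{v^2}2,\qquad\mathcal E(h^*)\le\frac{\mathcal E(h)}2-\frac{u^2}4 .$$
Average these inequalities with weights $1/3$ and $2/3$. Since the subset is essential,
$$\mathcal E(h)\le\mathcal E(h^*)+2\rho(u^2+v^2)+r^2\le\frac{\mathcal E(h)}3+\Big(2\rho-\frac16\Big)(u^2+v^2)+r^2 .$$
For $\rho\le1/12$ this yields $\mathcal E(h)\le3r^2/2$. ∎

## B An almost proper procedure

**Proof of Theorem 2.6.** Apply Bernstein's inequality to the functions $(f-h)^2$. With probability at least $1-\delta/2$, for all $f,h\in F$,
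$$\tfrac12\max\{\eta,\|f-h\|\}\le\hat d(f,h)\le2\max\{\eta,\|f-h\|\}.$$
On that event every step in (3.3) has length at most $2\eta=\sqrt\varepsilon$, which is the second assertion.

Condition on the unlabelled sample. By Lemma 4.2, with probability at least $1-\delta/2$, every member of $G$ is $s$-regular for $s=\eta/10$.

Let $\psi(u)=2\,\mathbb E\,u(X)(Y-f^*(X))$, so that $\mathcal E(g)=\|g-f^*\|^2-\psi(g-f^*)$. Let $g=(1-t)f+th$ be an empirical minimizer in $G$, with $t=\eta/\hat d(f,h)$, and put $\Delta=\|g-f^*\|$. We may assume that $\mathcal E(g)>0$. Since $f^*\in G$,
$$\mathcal E(g)\le s\Delta+s^2. \tag{B.1}$$

For $f'\in F$, let $g'=f^*+\eta(f'-f^*)/\hat d(f^*,f')$, which belongs to $G$. Regularity and the inequality $R_N(g')\ge R_N(g)$ give $\mathcal E(g')\ge-s\Delta-2s\eta-2s^2$. Since $\|g'-f^*\|\le2\eta$, it follows that $\psi(g'-f^*)\le\eta(5\eta+\Delta/10)$. Hence
$$\psi(f'-f^*)\le2\big(\|f'-f^*\|+\eta\big)(5\eta+\Delta/10).$$

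Apply this to $f'=f$ and to $f'=h$, and note that
$$(1-t)\|f-f^*\|+t\|h-f^*\|\le\|f-f^*\|+t\|h-f\|\le\Delta+4\eta .$$
Together with (B.1), this gives
$$\Delta^2=\mathcal E(g)+\psi(g-f^*)\le\frac{\eta\Delta}{10}+\frac{\eta^2}{100}+2(\Delta+5\eta)\Big(5\eta+\frac\Delta{10}\Big).$$
Therefore $\Delta\le18\eta$, and (B.1) yields $\mathcal E(g)\le2\eta^2\le\varepsilon$. ∎

To see that the distance $\sqrt\varepsilon$ is needed, let $X$ be constant and let $F=\{-1/2,1/2\}$. Suppose that, with probability at least $1-\delta\ge15/16$, a procedure returns a function that has excess risk at most $\varepsilon\le1/4$ and lies within distance $r\le1/4$ of $F$.

Let $Y\in\{-1,1\}$ have mean $\pm(r+\varepsilon)$. An output within distance $r$ of the wrong member of $F$ has excess risk at least $(r+2\varepsilon)(1-r)>\varepsilon$. So the procedure finds the sign of the mean, and Lemma 5.1 gives $N\ge L/(6(r+\varepsilon)^2)$. For small $\varepsilon$, the optimal sample size $N\lesssim L/\varepsilon$ is therefore possible only if $r\gtrsim\sqrt\varepsilon$.
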